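# An Elementary Proof of the Null Distribution of the Online Updating Test for Proportional Hazards

Claude

*Autonomous unpublished manuscript*

## Abstract

When survival data arrive in blocks, the online updating statistic of Xue, Wang, Yan and Schifano tests the proportional hazards (PH) assumption without access to earlier blocks. Those authors showed that the statistic is asymptotically chi-squared when the number $K$ of blocks of size $n$ is $O(n^\gamma)$, for certain $\gamma<1/3$. We give a short, self-contained proof based on second moments, Taylor's formula and the central limit theorem for independent bounded vectors. It needs no empirical process theory, no martingale limit theorem and no assumption on the behavior of the estimators. It holds for all $K=o(n)$. We also show that the variance condition used in the proof is necessary for the statistic as implemented.

## 1 Introduction

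Registries and commercial databases often receive time-to-event records in batches, and refitting a model to all past records after each batch is expensive. Online updating avoids this cost by keeping a few summaries of each block. Schifano et al. (2016) developed the approach for estimating equations, building on Lin and Xi (2011). Wu et al. (2021) treated estimation in the model of Cox (1972).

The PH assumption of that model is usually checked with the test of Grambsch and Therneau (1994), of which Xue et al. (2020) gave an online version. Their Theorem 3.1 concerns $K$ blocks of size $n$ with $p$ covariates. It states that, under the null hypothesis and regularity conditions C1–C5, the statistic at any $k\le K$ is asymptotically $\chi^2_p$ if $K=O(n^\gamma)$ with $0<\gamma<\min\{1-2\alpha,4\alpha-1\}$. This upper bound never exceeds $1/3$.

We know of no other proof of that theorem. Its conditions and proof are in a web appendix that we could not consult, so our account of them is from memory. As we recall it, the proof combines the martingale limit theory of Andersen and Gill (1982), a Donsker argument, an assumed tail bound for the block estimators, and a lemma of Schifano et al. (2016) that transfers this bound to the updated estimators.

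In this work, these ingredients are replaced by one estimate. On an event of probability tending to one, the contribution of each block differs from a sum of $n$ independent bounded vectors by an error whose mean absolute value is bounded. The $k$ errors add up to $O_P(k)$, which is negligible on the scale $\sqrt{nk}$ when $k=o(n)$.

The individual devices are classical. The martingale form of the score is that of Andersen and Gill (1982), and its approximation by independent terms appears in Lin and Wei (1989). For locating an estimator by concavity, see Hjort and Pollard (1993). Second-moment bounds over blocks, and the resulting threshold $k=o(n)$, are familiar from distributed estimation (Zhang et al., 2013; Rosenblatt and Nadler, 2016).

Section 2 fixes the notation. Section 3 states the results and relates their conditions to the original ones, and Section 4 is a discussion. The whole proof of the main theorem is in Appendix A. Appendices B and C prove two complements.

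## 2 Cox Proportional Hazards Model

### 2.1 Notation and Preliminaries

Consider one block of $n$ independent and identically distributed subjects, followed on $[0,\tau]$. Subject $i$ has a counting process $N_i$ with at most one jump, a left-continuous nonincreasing at-risk indicator $Y_i$, and a predictable covariate process $X_i$ in $\mathbb R^p$. Put
$$w_i(\beta,t)=Y_i(t)\exp\{X_i(t)^\top\beta\},\qquad w_i(t)=w_i(\beta_0,t).$$
The PH model with coefficient $\beta_0$ and baseline hazard $\lambda_0$ says that $M_i(t)=N_i(t)-\int_0^t w_i\lambda_0\,du$ is a martingale in the filtration of the block.

Integrals are over $[0,\tau]$ unless indicated, $|\cdot|$ is the Euclidean or operator norm, and $x^{\otimes2}=xx^\top$. From martingale theory we use only the following two identities, valid for bounded predictable vectors $f_i$ (Fleming and Harrington, 1991, Chapter 2):
$$
E\sum_i\int f_i\,dM_i=0,\qquad
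E\Big(\sum_i\int f_i\,dM_i\Big)^{\otimes2}=E\sum_i\int f_i^{\otimes2}w_i\lambda_0\,dt. \tag{1}
$$

Let $\bar X(\beta,t)$ and $V(\beta,t)$ be the mean and covariance matrix of the $X_i(t)$ under weights proportional to $w_i(\beta,t)$. Here and below, $0/0=0$. Let $t_1<\dots<t_d$ be the event times, and let $X_{(\ell)}$ be the covariate at $t_\ell$ of the subject who fails then. The Schoenfeld residuals, the score and the information are
$$
r_\ell(\beta)=X_{(\ell)}-\bar X(\beta,t_\ell),\qquad U(\beta)=\sum_\ell r_\ell(\beta),\qquad \mathcal I(\beta)=\sum_\ell V(\beta,t_\ell).
$$
The log partial likelihood has gradient $U$ and Hessian $-\mathcal I$, so it is concave.

### 2.2 Summaries for a Single Block

Let $G(t)$ be a given $p\times p$ diagonal matrix of weight functions. Center it by setting $\bar G=d^{-1}\sum_\ell G(t_\ell)$ and $G_\ell=G(t_\ell)-\bar G$. The weighted sum of residuals and its negative derivative are
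$$
Q(\beta)=\sum_\ell G_\ell r_\ell(\beta),\qquad D(\beta)=\sum_\ell G_\ell V(\beta,t_\ell).
$$
The variance of $Q$ is estimated by
$$
H(\beta)=\sum_\ell G_\ell\,\frac{\mathcal I(\beta)}{d}\,G_\ell
\qquad\text{or}\qquad
H(\beta)=\sum_\ell G_\ell V(\beta,t_\ell)G_\ell. \tag{2}
$$
We call these the *averaged* and *event-wise* forms. Xue et al. (2020) use the first as an approximation to the second. Our proof treats both at once.

## 3 Online Updated Test and its Null Distribution

### 3.1 Cumulative Version

Now let independent blocks $j=1,\dots,K$, each of size $n$, follow the PH model with the same $\beta_0$. Their baseline hazards, covariate distributions and censoring distributions may differ. A subscript $j$ marks a quantity belonging to block $j$. If block $j$ is evaluated at an estimate $b_j$, the statistic after $k$ blocks is
$$
T_k(G)=\Big\{\sum_{j\le k}Q_j(b_j)\Big\}^\top\Big\{\sum_{j\le k}H_j(b_j)\Big\}^{-1}\Big\{\sum_{j\le k}Q_j(b_j)\Big\}. \tag{3}
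$$
It may be defined arbitrarily when an estimate or an inverse fails to exist.

### 3.2 Choices of the Evaluation Point

Xue et al. (2020) describe four estimators, any of which may serve as $b_j$. The first is the block estimator $\hat\beta_j$, which solves $U_j(\beta)=0$. Write $\hat{\mathcal I}_j=\mathcal I_j(\hat\beta_j)$. The cumulative estimating equation (CEE) estimator is
$$
\beta_j^{\rm CEE}=\Big(\sum_{i\le j}\hat{\mathcal I}_i\Big)^{-1}\sum_{i\le j}\hat{\mathcal I}_i\hat\beta_i. \tag{4}
$$
The intermediary estimator is defined recursively by
$$
\check\beta_j=(S_{j-1}+\hat{\mathcal I}_j)^{-1}\Big(\sum_{i<j}\check{\mathcal I}_i\check\beta_i+\hat{\mathcal I}_j\hat\beta_j\Big), \tag{5}
$$
where $\check{\mathcal I}_i=\mathcal I_i(\check\beta_i)$, $S_j=\sum_{i\le j}\check{\mathcal I}_i$ and $S_0=0$. Their implementation of (3) uses the cumulatively updated estimating equation (CUEE) estimator
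$$
\tilde\beta_j=S_j^{-1}\sum_{i\le j}\big\{\check{\mathcal I}_i\check\beta_i+U_i(\check\beta_i)\big\}. \tag{6}
$$

### 3.3 Asymptotic Results

For each block, define the functions of time
$$
s=Ew_1,\qquad e=E(w_1X_1)/s,\qquad v=E\{w_1(X_1-e)^{\otimes2}\}/s.
$$
Let $dF=s\lambda_0\,dt$, so that $q=\int dF$ is the probability of an event. Put $m=q^{-1}\int G\,dF$, $G^\circ=G-m$, and
$$
J=\int v\,dF,\qquad A=\int G^\circ v\,dF,\qquad \Sigma=\int G^\circ vG^\circ\,dF.
$$
The population version of $H/n$ is $\Omega=\int G^\circ(J/q)G^\circ\,dF$ for the averaged form, and $\Omega=\Sigma$ for the event-wise form.

We impose the following conditions, with positive constants $c$ and $C$ that do not depend on $n$, $t$ or the block.

- **R1 (boundedness).** $|X_i(t)|\le C$, $|G(t)|\le C$ and $\int\lambda_0\,dt\le C$.
- **R2 (nondegeneracy).** $s(t)\ge c$, $J\succeq cI_p$ and $\Omega\succeq cI_p$.
- **R3 (variance condition).** $A=0$ and $\Omega=\Sigma$.

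**Theorem 3.1.** *Assume R1–R3, and let $n\to\infty$ with $K=o(n)$. For either form of $H$, each of the four choices of $b_j$, and every sequence $k=k_n\le K$,*
$$T_k(G)\to\chi^2_p\quad\text{in distribution.}$$
*In particular, this holds when $K=O(n^\gamma)$ with $0<\gamma<\min\{1-2\alpha,4\alpha-1\}$.*

Appendix A contains the proof. It applies equally to block sizes $n\le n_j\le Cn$, with $n_j$ in place of $n$ in block $j$. Applied to the latest $w=o(n)$ blocks, it gives the same limit for the window statistic. Appendix C extends it to the data-dependent Kaplan–Meier weight.

### 3.4 Relation to the Original Conditions

As we recall them, C1–C5 consist of:

1. conditions A–D of Andersen and Gill (1982);
2. boundedness of the weight;
3. a bounded Donsker covariate process;
4. the tail bound $P(n^\alpha|\hat\beta_j-\beta_0|>x)\le C_xn^{2\alpha-1}$, for some $\alpha\in(1/4,1/2)$;
5. the bound $|D_j(b)|\le Cn|b-\beta_0|$ at $b=\hat\beta_j$ or $b=\check\beta_j$.

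The first three supply R1 and the bounds on $s$ and $J$ in R2. For the averaged form, $\Omega\succeq(c/q)\int(G^\circ)^2dF$. This is positive definite unless some weight is constant $F$-almost everywhere, in which case $H$ is singular. We do not use the Donsker property, and the tail bound follows from Lemma A.2 and Chebyshev's inequality. For a fixed block distribution the fifth condition forces $A=0$, since Appendix A shows that $b\to\beta_0$ and $D_j(b)/n\to A$ in probability.

For the event-wise form, $A=0$ is all that R3 requires. The averaged form rests on the working approximation $V(\beta,t_\ell)=\mathcal I(\beta)/d$, which Xue et al. adopt in their Section 3.1. Its population version, that $v$ is constant in time, implies both parts of R3. More importantly, R3 is implied by the *conclusion* of their theorem, whatever the exact wording of the hypotheses.

**Proposition 3.2.** *Assume R1 and R2, and let the subjects in all blocks have one fixed distribution. Let $b_j$ be the CEE, intermediary or CUEE estimator. If $T_1(G)$ and $T_2(G)$ both converge in distribution to $\chi^2_p$, then R3 holds.*

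The proof is in Appendix B. In this setting, R3 is therefore necessary and sufficient for the chi-squared limit along the stream.

## 4 Discussion

Two features keep the proof short. First, bounded covariates make $\mathcal I/n$, $D/n$ and $H/n$ Lipschitz in $\beta$ with a nonrandom constant, so stochastic estimates are needed only at $\beta_0$. Second, identity (1) reduces each of these estimates to a variance bound at a fixed time. No uniform law of large numbers, in $\beta$ or in $t$, is required, and the exponent $\alpha$ plays no role.

Condition R3 is a real restriction on the test, in line with the warning of Winnett and Sasieni (2001) about the averaged variance. Our results concern fixed $p$ and bounded weights, so they cover the logarithmic weight only when event times are bounded away from zero.

## Appendix A: Proof of Theorem 3.1

The constant $C$ may change from line to line, but never depends on $n$, $j$, $k$ or $t$. Condition R3 is used only in the last paragraph. Since $v$ is bounded and $J\succeq cI_p$, the probability $q$ is bounded away from zero.

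The entries of $V(\beta,t)$ and their derivatives in $\beta$ are second and third central moments of bounded vectors. Hence
$$
\mathcal I/n,\ D/n,\ H/n\ \text{ are bounded by $C$ and $C$-Lipschitz in }\beta\in\mathbb R^p. \tag{A.1}
$$

### A.1 One Block at the True Parameter

Define
$$
\xi_i=\int G^\circ(X_i-e)\,dM_i,\qquad
\varepsilon=\Big|\frac Un\Big|+\Big|\frac{\mathcal I}n-J\Big|+\Big|\frac Dn-A\Big|+\Big|\frac Hn-\Omega\Big|,
$$
where all functions of $\beta$ are evaluated at $\beta_0$. The $\xi_i$ are independent and bounded by $C$. By (1), they have mean zero and covariance $\Sigma$.

**Lemma A.1.** *$E\varepsilon^2\le C/n$ and $E\big|Q(\beta_0)-\sum_i\xi_i\big|\le C$.*

*Proof.* Write $Z\simeq z$ if $z$ is nonrandom, $|Z|$ and $|z|$ are at most $C$, and $E|Z-z|^2\le C/n$. This relation obeys three rules.

(a) An average of $n$ independent bounded variables is $\simeq$ its mean.

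(b) The relation is preserved by sums and products. It is also preserved by bounded quotients. Indeed, if $Z\simeq z$, $W\simeq a\ge1/C$, and $R$ is bounded with $RW=Z$, then $R\simeq z/a$, because
$$aR-z=(Z-z)-R(W-a).$$

(c) If $Z$ is predictable and $Z(t)\simeq z(t)$ for all $t$, then $n^{-1}\sum_\ell Z(t_\ell)\simeq\int z\,dF$. For $Z=z$, this is (a) applied to the variables $\int z\,dN_i$. For the difference, Cauchy–Schwarz, $d\le n$ and (1) give
$$
E\Big|\frac1n\sum_\ell(Z-z)(t_\ell)\Big|^2\le\frac1nE\sum_i\int|Z-z|^2dN_i\le C\int E|Z-z|^2\lambda_0\,dt\le\frac Cn.
$$

Rules (a) and (b) give $\bar X\simeq e$, $V\simeq v$, $d/n\simeq q$ and $\bar G\simeq m$. Rule (c) gives $\mathcal I/n\simeq J$, and then (b) gives $\mathcal I/d\simeq J/q$. On expanding $G_\ell=G(t_\ell)-\bar G$, each entry of $D/n$ and $H/n$ becomes a polynomial in entries of $\bar G$, entries of $\mathcal I/d$, and averages covered by (c). Hence $D/n\simeq A$ and $H/n\simeq\Omega$.

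Since $\sum_iw_i(X_i-\bar X)=0$, we may replace $dN_i$ by $dM_i$ in sums of residuals. Thus $U=\sum_i\int(X_i-\bar X)\,dM_i$, and (1) gives $E|U|^2\le Cn$. This proves the first claim.

In the same way, from $G_\ell=G^\circ(t_\ell)+(m-\bar G)$ we obtain
$$
Q-\sum_i\xi_i=\sum_i\int G^\circ(e-\bar X)\,dM_i+(m-\bar G)U. \tag{A.2}
$$
By (1), the first term on the right has second moment at most $Cn\int E|\bar X-e|^2\lambda_0\,dt\le C$. By Cauchy–Schwarz, the second has mean norm at most $(C/n)^{1/2}(Cn)^{1/2}=C$. ∎

### A.2 The Evaluation Points

For a constant $\rho>0$, let $\mathcal E=\{\max_{j\le k}\varepsilon_j\le\rho\}$. Lemma A.1 and Chebyshev's inequality give
$$P(\mathcal E^c)\le Ck/(n\rho^2)\to0.$$

**Lemma A.2.** *If $\rho$ is small enough, all four estimators exist on $\mathcal E$, and each satisfies $E\{|b_j-\beta_0|^2\,1_{\mathcal E}\}\le C/n$ for $j\le k$.*

*Proof.* Formulas (4)–(6) keep their form when the origin of the parameter space is moved, so we measure all parameters from $\beta_0$. We work on $\mathcal E$. By (A.1) and R2, there is a constant $r>0$ such that, whenever $\rho\le c/4$,
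$$(cn/2)I_p\preceq\mathcal I_j(\beta)\preceq CnI_p\qquad\text{for }|\beta|\le r.$$

*Block and CEE estimators.* On this ball,
$$\beta^\top U_j(\beta)\le n\varepsilon_j|\beta|-(cn/2)|\beta|^2.$$
If $\rho<cr/2$, the right side is negative on the boundary. The log partial likelihood therefore has a stationary point $\hat\beta_j$ inside the ball. It is the only one, by concavity on $\mathbb R^p$ and strict concavity on the ball. The same inequality gives $|\hat\beta_j|\le2\varepsilon_j/c$, and then (4) gives $|\beta_j^{\rm CEE}|\le Cj^{-1}\sum_{i\le j}\varepsilon_i$.

*Intermediary estimator.* Put $\mu_0=0$ and $\mu_j=S_j^{-1}\sum_{i\le j}\check{\mathcal I}_i\check\beta_i$. Then
$$
\check\beta_i-\mu_{i-1}=(S_{i-1}+\hat{\mathcal I}_i)^{-1}\hat{\mathcal I}_i\,(\hat\beta_i-\mu_{i-1}),\qquad
\mu_i-\mu_{i-1}=S_i^{-1}\check{\mathcal I}_i\,(\check\beta_i-\mu_{i-1}).
$$
Suppose that $\check\beta_1,\dots,\check\beta_{j-1}$ lie in the ball. The matrix factor in the first identity has norm at most $C/i$ for $i\le j$, and so does the one in the second for $i<j$. Hence
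$$|\mu_i|\le(1+C/i^2)|\mu_{i-1}|+C\varepsilon_i/i^2\qquad(i<j).$$
Since $\prod_i(1+C/i^2)<\infty$, we get $|\mu_{j-1}|\le C\sum_{i<j}\varepsilon_i/i^2$, and so
$$
|\check\beta_j|\le C\Big(\varepsilon_j+\sum_{i<j}\varepsilon_i/i^2\Big). \tag{A.3}
$$
The right side is at most $3C\rho$, with $C$ independent of $j$ and $\rho$. For small $\rho$, then, $\check\beta_j$ also lies in the ball. By induction, (A.3) holds for all $j\le k$.

*CUEE estimator.* Since $|U_i(\check\beta_i)|\le n\varepsilon_i+Cn|\check\beta_i|$, formula (6) gives $|\tilde\beta_j|\le Cj^{-1}\sum_{i\le j}(\varepsilon_i+|\check\beta_i|)$.

Each estimator is thus bounded by a combination of the $\varepsilon_i$ with nonrandom nonnegative coefficients whose sum is at most $C$. The triangle inequality in $L^2$ and Lemma A.1 finish the proof. ∎

### A.3 Summing the Blocks

Put $\Delta_j=b_j-\beta_0$. Since $Q_j$ has derivative $-D_j$, (A.1) gives
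$$
\begin{aligned}
|Q_j(b_j)-Q_j(\beta_0)+nA_j\Delta_j|&\le n(\varepsilon_j+C|\Delta_j|)\,|\Delta_j|,\\
|H_j(b_j)/n-\Omega_j|&\le\varepsilon_j+C|\Delta_j|.
\end{aligned}
$$
By the two lemmas, the right sides multiplied by $1_{\mathcal E}$ have means at most $C$ and $Cn^{-1/2}$, respectively. Sum over $j$, and use the second claim of Lemma A.1, Markov's inequality and $P(\mathcal E)\to1$. With $\bar\Omega=k^{-1}\sum_{j\le k}\Omega_j$, this yields
$$
\begin{aligned}
\sum_{j\le k}Q_j(b_j)&=\sum_{j\le k}\sum_{i\le n}\xi_{ij}-n\sum_{j\le k}A_j\Delta_j+O_P(k),\\
\frac1{nk}\sum_{j\le k}H_j(b_j)&=\bar\Omega+O_P(n^{-1/2}).
\end{aligned}\tag{A.4}
$$

Under R3, $A_j=0$ and $\operatorname{Var}\xi_{ij}=\Omega_j$. The vectors $(nk\bar\Omega)^{-1/2}\xi_{ij}$ are independent, centered and bounded by $C/\sqrt{nk}$, and their covariances sum to $I_p$. By the Lindeberg central limit theorem, their sum converges in distribution to $N(0,I_p)$. Since $k/\sqrt{nk}\to0$, so does $(nk\bar\Omega)^{-1/2}\sum_jQ_j(b_j)$. The second line of (A.4), the bound $\bar\Omega\succeq cI_p$ and Slutsky's theorem now give $T_k(G)\to\chi^2_p$. ∎

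## Appendix B: Proof of Proposition 3.2

Let $\eta_i=\int(X_i-e)\,dM_i$. By (1), $\operatorname{Var}\eta_i=J$ and $\operatorname{Cov}(\xi_i,\eta_i)=A$. The bound used for the first term of (A.2) also gives $U(\beta_0)=\sum_i\eta_i+O_P(1)$. Put $Z_j=\sum_i\eta_{ij}$.

For $j\le2$, Lemma A.2 places all four estimators within $O_P(n^{-1/2})$ of $\beta_0$. By (A.1), at any such estimator $\beta$,
$$\mathcal I_j(\beta)/n=J+o_P(1),\qquad U_j(\beta)=Z_j-nJ(\beta-\beta_0)+O_P(1).$$
In particular, $n(\hat\beta_j-\beta_0)=J^{-1}Z_j+O_P(1)$. Substitution into any of (4)–(6) gives
$$n\Delta_1=J^{-1}Z_1+o_P(\sqrt n),\qquad n\Delta_2=\tfrac12J^{-1}(Z_1+Z_2)+o_P(\sqrt n).$$
Expansion (A.4), which does not use R3, becomes
$$\sum_{j\le k}Q_j(b_j)=\sum_{j\le k}\sum_{i\le n}(\xi_{ij}-a_jAJ^{-1}\eta_{ij})+o_P(\sqrt n),$$
with $a_1=1$ for $k=1$, and $(a_1,a_2)=(3/2,1/2)$ for $k=2$.

Let $B=AJ^{-1}A^\top$. A summand has covariance $\Sigma-a_j(2-a_j)B$. Hence $T_k(G)$ converges in distribution to $W^\top\Omega^{-1}W$ with $W\sim N(0,\Gamma_k)$, where
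$$\Gamma_1=\Sigma-B,\qquad\Gamma_2=\Sigma-\tfrac34B.$$
Let $\nu_1,\dots,\nu_p$ be the eigenvalues of $\Omega^{-1/2}\Gamma_k\Omega^{-1/2}$. The limit has mean $\sum_h\nu_h$ and variance $2\sum_h\nu_h^2$. If it is $\chi^2_p$, then $\sum_h(\nu_h-1)^2=0$, so $\Gamma_k=\Omega$. Finally, $\Gamma_1=\Gamma_2=\Omega$ gives $B=0$, and therefore $A=0$ and $\Omega=\Sigma$. ∎

## Appendix C: The Kaplan–Meier Weight

Suppose that $G$ is bounded and predictable, and that $G(t)\simeq G_*(t)$ for a nonrandom $G_*$. Define the population quantities and R2–R3 from $G_*$. Rules (b) and (c) still give $\bar G\simeq m$, $D/n\simeq A$ and $H/n\simeq\Omega$. The integrand in (A.2) gains the term $(G-G_*)(X_i-\bar X)$, whose second moment is at most $C/n$. The rest of Appendix A is unchanged.

It remains to check that the left-continuous Kaplan–Meier curve of a block, which is bounded and predictable, is $\simeq$ a nonrandom function. Let $\bar Y=n^{-1}\sum_iY_i$ and $y=E\bar Y$. By R1 and R2, $y\ge2c_0$ for some constant $c_0>0$, so $Z=1/\max(\bar Y,c_0)\simeq1/y$.

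The event $\{\bar Y(\tau)<c_0\}$ has probability at most $C/n$. Outside it, the curve equals $\prod_{t_\ell<t}\{1-Z(t_\ell)/n\}$. Since $|1-x-e^{-x}|\le x^2/2$ on $[0,1]$, this product is within $C/n$ of $\exp\{-n^{-1}\sum_{t_\ell<t}Z(t_\ell)\}$. By rule (c), the curve is therefore $\simeq\exp(-\int_0^t y^{-1}dF)$. ∎
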